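\documentclass[a4paper]{article}

\usepackage[USenglish]{babel}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dsbp}{$\mathsf{DSBP}$}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\conf}{\mathcal{C}}
\newcommand{\sizes}{\mathsf{D}}
\newcommand{\lsizes}{\mathsf{L}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Simpler EPTAS for the Dual of Splittable Bin Packing with Cardinality Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dual of splittable bin packing with cardinality constraint, items may be cut into parts, each of the given bins accepts at most $k$ parts, and the maximum bin size is to be minimized. Jaykrishnan and Levin \cite{JL} showed that this problem has an EPTAS when $k$ is part of the input. We give a simpler proof of their theorem. The problem is equivalent to distributing \emph{whole} items among groups of bins, where a group of $b$ bins takes at most $(k-1)b+1$ items, and all groups with many bins can be merged into one at a small loss. Hence the scheme never has to discretize or enumerate the ways of cutting an item. All cuts are made greedily in its last step.
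\end{abstract}

\section{Introduction}

Bin packing with splittable items and a cardinality constraint models the allocation of memory to processors when each memory unit can serve only a few of them \cite{CGMV}. We study its dual version, denoted \dsbp. The input lists $n$ items with non-negative rational sizes, $m$ bins, and a positive integer $k$. A \emph{packing} divides each item into one or more parts and places the parts in the bins so that no bin holds parts of more than $k$ items. The \emph{size of a bin} is the total size of its parts, and the \emph{cost} of a packing is its maximum bin size. We seek a packing of minimum cost, and we write $\opt$ for this cost.

A \emph{polynomial time approximation scheme} (PTAS) finds, for every fixed $\eps>0$, a packing of cost at most $(1+\eps)\opt$ in polynomial time. It is an \emph{efficient} scheme (EPTAS) if its running time is at most $f(1/\eps)\cdot\poly(N)$, where $f$ is computable, $N$ is the encoding length of the input, and the polynomial does not depend on $\eps$.

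\paragraph{Literature review.}
The primal problem, which fixes the bin size and minimizes the number of bins, is strongly NP-hard for every fixed $k\ge2$ \cite{CGMV,ES}. Epstein, Levin, and van Stee \cite{ELS} gave a PTAS for \dsbp\ with constant $k$ and asked for an EPTAS. Jansen, Lassota, and Maack \cite{JLM} gave a PTAS for arbitrary $k$, in the language of splittable class constrained scheduling. Jaykrishnan and Levin \cite{JL} obtained an EPTAS for arbitrary $k$, and this is the theorem that we prove again.

Much of the proof in \cite{JL} is spent on controlling the cuts. It breaks very large items into bounded ones, and then uses the rounding theorem of Lenstra, Shmoys, and Tardos \cite{LST} to move the cuts onto a grid. It enumerates cutting patterns for items as well as configurations for bins, and couples the two in a mixed integer linear program (MILP). Finally, it places the small items using the Best-Fit lemma of \cite{CJLZ}.

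We keep the outer frame of a guess followed by a configuration MILP, but our MILP knows nothing about cuts. We need no preliminary breaking of items, no grid, no patterns, and neither of the two rounding results. Two short lemmas show that it suffices to assign whole items to groups of bins. Groups with few bins are described by configurations. All other groups are merged into a single \emph{pool}, which is described by two linear inequalities and also absorbs the very large items.

\paragraph{Related problems.}
Our contribution is this use of groups and of the pool. The individual tools come from earlier work. The cycle elimination in Lemma~\ref{groups} is standard, and for $k=2$ the resulting forest structure appears in \cite{CGMV} (see also \cite{ES,ELS}). Lemma~\ref{fill} is a small extension of the sliding window argument of Shachnai and Tamir \cite{ST} for class constrained multiple knapsack. Its case $r=1$ is essentially their result on perfect placements, and for $k=2$ this case is the construction behind the alias method \cite{Walker}. Sliding windows were also used for scheduling with a shared resource \cite{KMRS}. Bounding the number and the total size of fractionally assigned items per configuration follows \cite{JL}; see \cite{CJLZ} for the unsplittable problem. Rounding a MILP solution by an integral flow, with a geometric series bounding the error, is taken from the EPTAS of Jansen and Maack \cite{JM} for machines of few types.

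\paragraph{Notation.}
Throughout, $1/\eps$ is an integer that is at least $10$, and $W$ is the sum of the item sizes. Parts of the same item in the same bin are regarded as one part, so we may assume $k\le n$. We also assume $n\le km$, since otherwise there is no packing, and $W>0$, since otherwise every packing is optimal. Two classical facts are used without proof.
\begin{itemize}
\item A rational MILP with $d$ integer variables and encoding length $s$ can be solved, or found infeasible, in time $d^{O(d)}\poly(s)$ \cite{Lenstra,Kannan} (see \cite[Theorem~7]{JM} for this formulation).
\item A network with integer capacities has an integral maximum flow, and one can be found in polynomial time \cite{EK}.
\end{itemize}

\paragraph{Paper outline.}
Section~\ref{pre} scales and rounds the sizes. Section~\ref{structure} relates packings to groups of whole items. Section~\ref{milp} formulates the MILP, and Section~\ref{convert} turns its solution into a packing.

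\section{Structuring the input}\label{pre}

\subsection{Guessing and rounding}
We have $W/m\le\opt\le W$. The scheme tries each value $g=(1+\eps)^iW/m$ for $i=0,1,\ldots,\lceil\log_{1+\eps}m\rceil$. One of these satisfies $\opt\le g\le(1+\eps)\opt$, and we call it the \emph{correct guess}.

Given $g$, divide all item sizes by $g$ and round each positive size down to an integer power of $1+\eps$. Call the resulting instance $I'$. Its encoding length is polynomial in $N$ and $1/\eps$. Scaling the parts of each item proportionally shows two things. First, for the correct guess, $I'$ has a packing of cost at most $1$. Second, for every guess, a packing of $I'$ of cost $Z$ yields a packing of the original instance of cost at most $(1+\eps)gZ$.

\subsection{Classification of sizes}
Let $\sizes$ be the set of distinct sizes in $I'$, and let $n_\ell$ be the number of items of size $\ell\in\sizes$. A size is \emph{large} if it exceeds $\eps^2$, and \emph{small} otherwise. Let $\lsizes$ be the set of large sizes. The distinct small sizes have a small sum:
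\begin{equation}\label{geometric}
\sum_{\ell\in\sizes\setminus\lsizes}\ell\ \le\ \eps^2\sum_{i\ge0}(1+\eps)^{-i}\ =\ \eps(1+\eps)\ \le\ 2\eps .
\end{equation}

\section{Groups of whole items}\label{structure}

A \emph{group} consists of a non-empty set of bins and a possibly empty set of whole items. We first pass from a packing to groups, and then from a group back to a packing.

\begin{lemma}\label{groups}
If there is a packing of cost at most $1$, then the bins and items can be partitioned into groups so that each group with $b$ bins has at most $(k-1)b+1$ items, of total size at most $b$.
\end{lemma}
\begin{proof}
Among the packings of cost at most $1$, take one with the fewest parts. Form the bipartite graph on items and bins that has one edge for each part. Suppose it has a cycle. Alternately decrease and increase the parts along the cycle by a common amount until a decreased part has size zero, and delete that part. The total at each item and each bin is unchanged, so this contradicts the choice of the packing. Hence the graph is a forest.

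Take its components as the groups. Each contains a bin, since every item has a part. A component with $b$ bins and $h$ items has $h+b-1$ edges, and at most $k$ edges meet each bin. Thus $h+b-1\le kb$. Its items lie entirely in its bins, so their total size is at most $b$.
\end{proof}

\begin{lemma}\label{fill}
Let $1\le r\le b$ be integers and let $Z>0$. Any set of at most $(k-1)b+r$ items of total size at most $(b-r+1)Z$ has a packing into $b$ bins of cost at most $Z$. It can be found in time polynomial in $k$, $b$, and the encoding length of the data.
\end{lemma}
\begin{proof}
We fix $r$ and use induction on $b$. Add dummy items of size zero so that there are exactly $(k-1)b+r$ items. This number is between $k$ and $kb$. Sort the items by non-decreasing size, and call any $k$ consecutive items a \emph{window}.

If no window has total size above $Z$, then any $k$ items fit together, and we put at most $k$ whole items in each bin. This covers the base case $b=r$, in which the total size is at most $Z$.

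Otherwise $b>r$. Take the first window of total size above $Z$. Its first $k-1$ items have total size at most $Z$. Indeed, if there is a preceding window, it contains them. If there is none, they are the $k-1$ smallest of at least $(k-1)b$ items, so their total size is at most $(b-r+1)Z/b\le Z$.

Put these $k-1$ items in one bin, and fill the bin to exactly $Z$ with a part of the last item of the window. Regard the rest of that item as an item. There remain $(k-1)(b-1)+r$ items of total size at most $(b-r)Z$, and by induction they can be packed into the other $b-1$ bins. This procedure sorts and scans the items at most $b$ times.
\end{proof}

For $r=1$ and $Z=1$, Lemma~\ref{fill} gives the exact converse of Lemma~\ref{groups}. Larger values of $r$ trade space for extra items, and this is what allows groups to be merged.

\section{MILP}\label{milp}

\subsection{Configurations and the pool}
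A \emph{configuration} $c$ describes the large items of a group with few bins. It consists of a number of bins $b_c\in\{1,\ldots,1/\eps\}$ and, for each $\ell\in\lsizes$, a number $a_{\ell c}\in\mathbb{Z}_{\ge0}$ of items of size $\ell$, subject to $\sum_{\ell\in\lsizes}\ell a_{\ell c}\le b_c$. We set $k_c=(k-1)b_c+1$.

Let $\conf$ be the set of configurations. We always have $a_{\ell c}\le1/\eps^3$, and $a_{\ell c}=0$ unless $\ell$ is one of the $O(\eps^{-1}\log(1/\eps))$ powers of $1+\eps$ in $(\eps^2,1/\eps]$. Therefore
\begin{equation}\label{count}
|\conf|\le 2^{O(\eps^{-1}\log^2(1/\eps))}.
\end{equation}

The \emph{pool} stands for the union of all groups with more than $1/\eps$ bins. It has its own index $0\notin\conf$, and we write $\conf_0=\conf\cup\{0\}$. We measure the pool in single bins, so we set $b_0=1$ and $k_0=k-1+\eps$.

\subsection{The variables and the constraints}
For $c\in\conf$, the variable $y_c$ counts the groups with configuration $c$, and $x_{\ell c}$ counts the items of size $\ell$ in all these groups together. The variables $y_0$ and $x_{\ell0}$ count the bins and the items of size $\ell$ in the pool. All variables are non-negative, and only the $|\conf|+1$ variables $y_c$ are required to be integers. The constraints are
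\begin{align}
\sum_{c\in\conf_0}b_cy_c&=m, \label{c-bins}\\
\sum_{c\in\conf_0}x_{\ell c}&=n_\ell &&\forall \ell\in\sizes, \label{c-items}\\
\sum_{\ell\in\sizes}x_{\ell c}&\le k_cy_c &&\forall c\in\conf_0, \label{c-card}\\
\sum_{\ell\in\sizes}\ell x_{\ell c}&\le b_cy_c &&\forall c\in\conf_0, \label{c-size}\\
x_{\ell c}&=a_{\ell c}y_c &&\forall \ell\in\lsizes,\ \forall c\in\conf. \label{c-large}
\end{align}

\begin{theorem}\label{feasible}
If $I'$ has a packing of cost at most $1$, then the MILP is feasible.
\end{theorem}
\begin{proof}
Take the groups of Lemma~\ref{groups}. Each group with at most $1/\eps$ bins has a configuration, and the other groups form the pool. Give the variables the values described above. Then \eqref{c-bins}, \eqref{c-items}, and \eqref{c-large} hold by definition. Constraints \eqref{c-card} and \eqref{c-size} follow by summing the bounds of Lemma~\ref{groups} over the groups concerned. For the pool, we use that $(k-1)b+1\le(k-1+\eps)b$ when $b>1/\eps$.
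\end{proof}

\section{Converting the MILP solution into a packing}\label{convert}

We spread the solution evenly over the groups, round it with one flow computation, and pack each group by Lemma~\ref{fill}.

\begin{theorem}\label{rounding}
From any solution $(\mathbf{x},\mathbf{y})$ of the MILP, a packing of $I'$ of cost at most $1+4\eps$ can be computed in time polynomial in $N$ and the encoding length of the MILP and its solution.
\end{theorem}
\begin{proof}
\emph{Forming the groups.} Divide the bins into $y_c$ groups of $b_c$ bins for each $c\in\conf$ and, if $y_0>0$, one more group of $y_0$ bins, the pool. This is possible by \eqref{c-bins}. For each $\ell\in\sizes$, let $q_{\ell j}=x_{\ell c}/y_c$ if group $j$ was formed for $c\in\conf$, and $q_{\ell j}=x_{\ell0}$ if $j$ is the pool. For every $c\in\conf_0$ with $y_c=0$, Constraint~\eqref{c-card} forces $x_{\ell c}=0$. Hence \eqref{c-items} gives $\sum_jq_{\ell j}=n_\ell$.

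Let $m_j$ be the number of bins of group $j$, and let $r_j=\lceil\eps m_j\rceil$. Then $1\le r_j\le m_j$, and $r_j=1$ outside the pool. By \eqref{c-card} and \eqref{c-size}, every group $j$ satisfies
\[
\sum_{\ell\in\sizes}q_{\ell j}\le(k-1)m_j+r_j
\qquad\text{and}\qquad
\sum_{\ell\in\sizes}\ell q_{\ell j}\le m_j .
\]
Moreover, $q_{\ell j}$ is an integer whenever $\ell$ is large. Outside the pool this follows from \eqref{c-large}. For the pool it then follows from $\sum_jq_{\ell j}=n_\ell$.

\emph{Assigning whole items.} Build a network with a source, a node for each size, a node for each group, and a sink. The arc from the source to size $\ell$ has capacity $n_\ell$. The arc from size $\ell$ to group $j$ has capacity $\lceil q_{\ell j}\rceil$. The arc from group $j$ to the sink has capacity $(k-1)m_j+r_j$. The numbers $q_{\ell j}$ define a flow that saturates all arcs leaving the source, so an integral maximum flow saturates them too. Such a flow assigns every item, whole, to a group.

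Group $j$ receives at most $(k-1)m_j+r_j$ items. Since $q_{\ell j}$ can be fractional only for small $\ell$, inequality~\eqref{geometric} bounds their total size by
\[
\sum_{\ell\in\sizes}\ell\lceil q_{\ell j}\rceil\ \le\ m_j+\sum_{\ell\in\sizes\setminus\lsizes}\ell\ \le\ (1+2\eps)m_j .
\]

\emph{Packing the groups.} Since $r_j-1<\eps m_j$ and $\eps\le1/4$, we have
\[
(1+2\eps)m_j\ \le\ (1-\eps)(1+4\eps)m_j\ \le\ (m_j-r_j+1)(1+4\eps).
\]
Thus Lemma~\ref{fill}, with $b=m_j$, $r=r_j$, and $Z=1+4\eps$, packs the items of each group into the bins of that group.
\end{proof}

It remains to put the steps together.

\begin{theorem}\label{main}
There is an EPTAS for \dsbp, with $k$ being part of the input.
\end{theorem}
\begin{proof}
For each guess $g$, solve the MILP. If it is feasible, apply Theorem~\ref{rounding} and restore the original sizes. Return the cheapest packing found. By Theorem~\ref{feasible}, the MILP of the correct guess is feasible, so the cost is at most
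\[
(1+\eps)g(1+4\eps)\ \le\ (1+\eps)^2(1+4\eps)\opt\ \le\ (1+7\eps)\opt .
\]
There are $O(1+\eps^{-1}\log m)$ guesses. Each MILP has $|\conf|+1$ integer variables, and its encoding length is polynomial in $N$, $1/\eps$, and $|\conf|$. By \eqref{count}, the total running time is
\[
2^{2^{O(\eps^{-1}\log^2(1/\eps))}}\cdot\poly(N).
\]
Choosing $\eps$ to be at most one seventh of the desired accuracy completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CJLZ}
L.~Chen, K.~Jansen, W.~Luo, and G.~Zhang.
An efficient PTAS for parallel machine scheduling with capacity constraints.
In \emph{Proc.\ COCOA}, 2016.

\bibitem{CGMV}
F.~Chung, R.~Graham, J.~Mao, and G.~Varghese.
Parallelism versus memory allocation in pipelined router forwarding engines.
\emph{Theory of Computing Systems}, 39(6):829--849, 2006.

\bibitem{EK}
J.~Edmonds and R.~M. Karp.
Theoretical improvements in algorithmic efficiency for network flow problems.
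\emph{Journal of the ACM}, 19(2):248--264, 1972.

\bibitem{ELS}
L.~Epstein, A.~Levin, and R.~van Stee.
Approximation schemes for packing splittable items with cardinality constraints.
\emph{Algorithmica}, 62:102--129, 2012.

\bibitem{ES}
L.~Epstein and R.~van Stee.
Improved results for a memory allocation problem.
\emph{Theory of Computing Systems}, 48(1):79--92, 2011.

\bibitem{JLM}
K.~Jansen, A.~Lassota, and M.~Maack.
Approximation algorithms for scheduling with class constraints.
arXiv:1909.11970, 2019.

\bibitem{JM}
K.~Jansen and M.~Maack.
An EPTAS for scheduling on unrelated machines of few different types.
arXiv:1701.03263, 2017.

\bibitem{JL}
G.~Jaykrishnan and A.~Levin.
EPTAS for the dual of splittable bin packing with cardinality constraint.
arXiv:2204.04685, 2022.

\bibitem{Kannan}
R.~Kannan.
Minkowski's convex body theorem and integer programming.
\emph{Mathematics of Operations Research}, 12(3):415--440, 1987.

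\bibitem{KMRS}
P.~Kling, A.~M\"acker, S.~Riechers, and A.~Skopalik.
Sharing is caring: Multiprocessor scheduling with a sharable resource.
In \emph{Proc.\ SPAA}, pages 123--132, 2017.

\bibitem{Lenstra}
H.~W. Lenstra, Jr.
Integer programming with a fixed number of variables.
\emph{Mathematics of Operations Research}, 8(4):538--548, 1983.

\bibitem{LST}
J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Mathematical Programming}, 46:259--271, 1990.

\bibitem{ST}
H.~Shachnai and T.~Tamir.
On two class-constrained versions of the multiple knapsack problem.
\emph{Algorithmica}, 29(3):442--467, 2001.

\bibitem{Walker}
A.~J. Walker.
An efficient method for generating discrete random variables with general distributions.
\emph{ACM Transactions on Mathematical Software}, 3(3):253--256, 1977.

\end{thebibliography}

\end{document}
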